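# How many Rényi transformations make a tail sample Pareto? Sharp thresholds for complete and randomly right-censored data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Rényi transformation sends the $k$ log-excesses of a heavy-tailed sample to their normalized spacings. It preserves the Hill estimator and the Jeffreys posterior of the tail index. We determine how fast its iterates become indistinguishable, in total variation, from exact Pareto data. Each pass squares the departure from the Pareto model: after $m$ passes, the usual condition $\sqrt k\,A(n/k)\to0$ is replaced by $\sqrt k\,|A(n/k)|^{2^m}\to0$. The limiting distance is obtained in closed form, for complete and for censored data. Over a fixed threshold, the distance drops from one to zero after $\log_2\log k+O(1)$ passes, provided that the infimum of the hazard rate of a log-excess, multiplied by its mean, exceeds $1/2$. The constant $1/2$ cannot be lowered.

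## 1 Introduction

Inference on the tail index of a heavy-tailed distribution usually rests on one of two samples, built from the order statistics $X_{n,1}\le\dots\le X_{n,n}$. These are the log-excesses and the normalized log-spacings,
$$
V_i=\log\frac{X_{n,n-i+1}}{X_{n,n-k}},\qquad y_i=i\log\frac{X_{n,n-i+1}}{X_{n,n-i}},\qquad i=1,\dots,k.
$$
Both have the estimator of Hill (1975) as their mean. Data tilting reweights the first sample (Peng and Qi, 2006). Empirical likelihood is usually applied to the second (Lu and Peng, 2002; Liang and Nolde, 2026).

Ameraoui, Dupuy and Boukhetala (2024) construct Bayesian and composite likelihood intervals for the tail index, with and without censoring. To justify their moment constraint, they identify the two samples in distribution. For unordered samples from an exact Pareto law, this is the theorem of Rényi (1953). The identification presents the Pareto model as a fixed point of the map $V\mapsto y$, and this map can be applied again. Does the fixed point attract other distributions? If so, how many passes erase all evidence that the data were not Pareto?

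We show that a relative departure of size $\sigma$ becomes one of size $\sigma^{2^m}$ after $m$ passes. The detection thresholds are therefore $k^{-1/2},k^{-1/4},k^{-1/8},\dots$, and we find the limiting total variation distance at each of them. For a fixed distribution, the number of passes needed is of order $\log\log k$, and the worst-case constant has a phase transition.

The first two thresholds have classical counterparts. The case $m=0$ is a form of local asymptotic normality (see Drees, 2001). The rate $k^{-1/4}$ for tests based on symmetric sums of spacings goes back to Chibisov (1961) and Sethuraman and Rao (1970); see also Guttorp and Lockhart (1989). Lockhart (2016) treats general permutation-invariant tests against contiguous alternatives. Durbin (1961) used the same map on uniform spacings to build goodness-of-fit tests, and Kim and Whitt (2015) compare such tests by simulation. We know of no earlier determination of the thresholds for $m\ge2$, or of the number of passes needed for a fixed distribution.

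Our proofs borrow the representation of Nevzorov (1984) for heterogeneous exponential samples. Casse and Marckert (2016) use a similar Markov chain of exponential rates to study iterated Brownian motion. Our treatment of the first pass is an entropy version of the exponential regression model of Feuerverger and Hall (1999) and Beirlant et al. (1999).

Section 2 states the two main theorems. Section 3 applies the first one to censored tail samples, and Section 4 gives examples. Section 5 discusses open questions. All proofs are in the appendix.

## 2 Iterated Rényi transformation of a complete sample

For $x\in\mathbb R_+^k$, let $x_{[1]}\ge\dots\ge x_{[k]}$ be the sorted coordinates and put $x_{[k+1]}=0$. The Rényi transformation is
$$
(Rx)_j=j\,(x_{[j]}-x_{[j+1]}),\qquad j=1,\dots,k.
$$
It preserves the sum of the coordinates. It also maps each of the $k!$ cones on which the ranks are fixed linearly and bijectively onto $\mathbb R_+^k$.

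Let $V=(V_1,\dots,V_k)$ be iid with a locally absolutely continuous hazard rate $h$ on $[0,\infty)$. We think of $V$ as the log-excesses over a threshold, listed in random order. A Pareto tail then corresponds to constant $h$. Put $S=\sum_iV_i$ and $V^{(m)}=R^mV$.

Let $D$ be uniform on the unit simplex of $\mathbb R_+^k$ and independent of the data. The vector $SD$ has the law of exact Pareto log-excesses conditioned to give the observed Hill estimate. We study
$$
d_k(m)=d_{TV}\big(\operatorname{sort}V^{(m)},\ \operatorname{sort}(SD)\big),
$$
where $d_{TV}$ is the total variation distance between the laws. This distance controls every symmetric function of the transformed sample, including its tilting and empirical likelihood intervals. Below, $\Phi$ is the standard normal cdf.

**Theorem 1.** *Let $h=h_k$ converge uniformly to a constant $\tau>0$, with $\int_0^\infty (h_k')^2\to0$. Put $\sigma_k^2=\operatorname{Var}h_k(V_1)/\tau^2$. Then, for every fixed $m\ge0$,*
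$$
d_k(m)=2\Phi\Big(\tfrac12\sqrt k\,\sigma_k^{2^m}\Big)-1+o(1)\qquad(k\to\infty).
$$

The shape of the departure from the Pareto model thus enters only through $\sigma_k$. The reason for the squaring is as follows. After one pass, the coordinates are nearly independent exponentials whose rates have relative spread $\sigma_k$. Sorting them produces a trend in the rates that is proportional to their variance.

Over a fixed threshold, $h$ does not depend on $k$, and the number of passes has to grow.

**Theorem 2.** *Let $h$ be fixed, bounded and nonconstant, with $a=\inf h>0$ and $\int_0^\infty(h')^2<\infty$. Put $\mu=\mathbb EV_1$, so that $0<a\mu<1$.*

*(i) There is an integer $C$ such that $d_k(\lfloor\log_2\log k\rfloor-C)\to1$.*

*(ii) If $1<\kappa\le2$ and $\kappa(1-a\mu)<1$, there is an integer $C$ such that $d_k(\lfloor\log_\kappa\log k\rfloor+C)\to0$.*

*(iii) Let $0<a<1/2$ and $\kappa>1/(1-a)$. If $\mathbb P(V_1>x)=(1-\varepsilon)e^{-x}+\varepsilon e^{-ax}$, with $\varepsilon>0$ fixed and small enough, then $d_k(\lfloor\log_\kappa\log k\rfloor)\to1$.*

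When $a\mu>1/2$, we may take $\kappa=2$ in (ii). The distance then falls from one to zero within a bounded number of passes around $\log_2\log k$.

Part (iii) concerns a mixture of two Pareto laws, for which $a\mu\to a$ as $\varepsilon\to0$. It shows that neither the constant $1/2$ nor the limiting base $1/(1-a\mu)$ can be improved in general. In this example, a small group of coordinates with low rates occupies the top ranks and reproduces itself at each pass.

## 3 Tail samples under random right censoring

**Assumptions and notation.** Let $X$ and $Y$ be independent and positive, with continuous cdfs $F$ and $G$. We observe $n$ independent copies of $Z=\min(X,Y)$ and $\delta=\mathbf 1\{X\le Y\}$. Suppose that $r_F(x)=xF'(x)/\bar F(x)$ and $r_G(x)=xG'(x)/\bar G(x)$ are continuously differentiable for large $x$, and that
$$
r_F(x)\to\alpha>0,\qquad r_G(x)\to\beta>0,\qquad \int^\infty x\{r_F'(x)^2+r_G'(x)^2\}\,dx<\infty. \tag{1}
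$$
Complete data are also allowed, with $Y=\infty$, $r_G=0$ and $\beta=0$.

Put $\tau=\alpha+\beta$, $\bar H=\bar F\bar G$ and $U=(1/\bar H)^{\leftarrow}$. We assume that
$$
A(t)=\frac{tU'(t)}{U(t)}-\frac1\tau \tag{2}
$$
is eventually of one sign, and that $|A|$ is regularly varying with index $\rho<0$. This is the differentiable form of the usual second-order condition.

Let $k\to\infty$ with $k/n\to0$, and take $V_i=\log(Z_{n,n-i+1}/Z_{n,n-k})$. Let $W$ consist of the threshold $Z_{n,n-k}$ and the concomitant indicators $\delta_{[n]},\dots,\delta_{[n-k+1]}$ of the $k$ largest observations.

Under the prior $1/\alpha$, the posterior of Ameraoui et al. (2024) is $\mathrm{Gamma}(\sum_i\delta_{[n-i+1]},S)$. Replacing $V$ by $V^{(m)}$ changes neither their highest posterior density interval $I_B$ nor their likelihood interval $I_{ML}$. We put
$$
d_n^*(m)=d_{TV}\big((W,\operatorname{sort}V^{(m)}),\ (W,\operatorname{sort}(SD))\big).
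$$

**Corollary 1.** *For every fixed $m\ge0$,*
$$
d_n^*(m)=2\Phi\Big(\tfrac12\sqrt k\,s_n^{2^m}\Big)-1+o(1),\qquad s_n=\frac{\tau\,|\rho|\,|A(n/k)|}{(1-\rho)\sqrt{1-2\rho}}.
$$
*In particular, $d_n^*(m)\to0$ if and only if $\sqrt k\,|A(n/k)|^{2^m}\to0$.*

The next statement says when log-excesses and log-spacings may be identified. It also shows that the transformation can remove the evidence of a bias while leaving the bias in place.

**Corollary 2.** *(a) Suppose that $\sqrt k\,A(n/k)^2\to0$. The total variation distance between $(W,\operatorname{sort}V)$ and $(W,\operatorname{sort}RV)$ is $2\Phi(\sqrt k\,s_n/2)-1+o(1)$. It tends to zero exactly when $\sqrt k\,A(n/k)\to0$.*

*(b) Suppose that the data are complete, that $\sqrt k\,|A(n/k)|\to\infty$, and that $\sqrt k\,|A(n/k)|^{2^m}\to0$. At any fixed level, the coverage probabilities of $I_B$ and $I_{ML}$ tend to zero. Yet every symmetric, scale-invariant test of exponentiality applied to $V^{(m)}$ has power at most its size plus $o(1)$.*

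## 4 Examples

If $|A(t)|\asymp t^\rho$, the transition in Corollary 1 occurs at
$$
k\asymp n^{\,2^{m+1}|\rho|/(1+2^{m+1}|\rho|)}.
$$
Both simulation designs of Ameraoui et al. (2024) are of this type.

**Example 1.** For a generalized Pareto variable censored by a Fréchet variable, $r_F(x)=\alpha x/(\alpha+x)$ and $r_G(x)=\beta x^{-\beta}/(\exp(x^{-\beta})-1)$. Hence $\rho=-\min(1,\beta)/\tau$.

**Example 2.** For two log-logistic variables, $r_F=\alpha F$ and $r_G=\beta G$. Hence $\rho=-\min(\alpha,\beta)/\tau$.

For complete log-logistic data, $\rho=-1$ and $s_n\sim k/(n\sqrt{12})$. The last row of the table evaluates the asymptotic formula with this value of $s_n$.

| Number of passes $m$ | 0 | 1 | 2 |
|---|---|---|---|
| Critical order of $k$ | $n^{2/3}$ | $n^{4/5}$ | $n^{8/9}$ |
| Asymptotic distance at $n=1000$, $k=300$ | 0.55 | 0.052 | 0.0004 |

Over a fixed threshold $u$, the same law has $a\mu=-F(u)\log F(u)/\bar F(u)$. This exceeds $1/2$ when $F(u)\ge0.29$. For these thresholds, Theorem 2 places the transition at $\log_2\log k+O(1)$.

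## 5 Conclusion and perspectives

The Pareto model attracts the laws considered here at a doubly exponential speed, while the posterior of the tail index stays fixed. In practice, unordered log-spacings can look exponential at sample fractions where the intervals have already failed. A diagnostic based on the spacings should therefore use their indices.

Three questions are left open. When $a\mu<1/2$, we have found the worst-case base of the logarithm, but not the base for each individual law. Hazard rates with infimum zero are not covered. Finally, we keep the censoring indicators at their original ranks, and one could instead let them move with the coordinates at every pass.

## 6 Appendix: Proofs of the theorems and corollaries

For $w\in\mathbb R^k$, write $\bar w$ for its mean, $v(w)=k^{-1}\sum_i(w_i-\bar w)^2$ for its variance, and $\|w\|$ for its Euclidean norm. Let $P_\lambda$ be the law of independent exponentials with rates $\lambda_1,\dots,\lambda_k$. The variables $E,E_1,E_2,\dots$ are independent standard exponentials. "With high probability" means with probability tending to one.

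For a random vector $\xi$ in $\mathbb R_+^k$, put $\Delta(\xi)=d_{TV}(\xi,(\sum_i\xi_i)D)$. Changing the law of $\xi$ by $\epsilon$ in total variation changes $\Delta(\xi)$ by at most $2\epsilon$.

### 6.1 The chain of rates

Given $x$ with distinct coordinates, let $w_j^+$ be the average of the $w_i$ over the indices of the $j$ largest coordinates of $x$. The vector $w^+$ depends on $x$ only through its ranks. Summation by parts gives
$$
\langle w,x\rangle=\langle w^+,Rx\rangle. \tag{3}
$$

**Lemma 1** (Nevzorov, 1984). *If $\xi\sim P_\lambda$, then the conditional law of $R\xi$ given the ranks of $\xi$ is $P_{\lambda^+}$.*

*Proof.* On each rank cone, $R$ is a linear bijection onto $\mathbb R_+^k$. By (3), it turns the density $\exp(-\langle\lambda,x\rangle)$ into a multiple of $\exp(-\langle\lambda^+,y\rangle)$. ∎

Equal rates give $RD\overset d=D$, so $\Delta(R\xi)\le\Delta(\xi)$. Since $Rx$ and $\operatorname{sort}x$ determine each other,
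$$
d_k(m)=\Delta(V^{(m+1)}). \tag{4}
$$

**Lemma 2.** *Let $0<a\le h\le b$. For every bounded, locally absolutely continuous $\psi$,*
$$
\sum_{j=1}^k\operatorname{Var}\psi(V_{[j]})\le\frac8a\int_0^\infty(\psi')^2. \tag{5}
$$
*Let $Q$ be the law of $RV$, and put $\lambda_j^{(1)}=\mathbb Eh(V_{[j]})$. Then*
$$
\mathrm{KL}(Q\,\|\,P_{\lambda^{(1)}})\le\frac8{a^3}\int_0^\infty(h')^2,\qquad
0\le\operatorname{Var}h(V_1)-v(\lambda^{(1)})\le\frac8{ak}\int_0^\infty(h')^2. \tag{6}
$$

*Proof.* Put $\Psi(x)=\int_0^xh$ and $\phi=\psi\circ\Psi^{-1}$. The variable $T_j=\Psi(V_{[j]})$ has the law of $\sum_{i=j}^kE_i/i$. The Poincaré inequality for independent standard exponentials states that $\operatorname{Var}f\le4\,\mathbb E\|\nabla f\|^2$ (Bobkov and Ledoux, 1997). It gives
$$
\operatorname{Var}\phi(T_j)\le\frac8j\,\mathbb E\phi'(T_j)^2.
$$
The density of $T_j$, divided by $j$, is $\binom kje^{-jt}(1-e^{-t})^{k-j}$. These terms sum to at most one. As $\int(\phi')^2=\int(\psi')^2/h$, we obtain (5).

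The second bound in (6) follows from (5) and the decomposition
$$
\operatorname{Var}h(V_1)=v(\lambda^{(1)})+\frac1k\sum_j\operatorname{Var}h(V_{[j]}).
$$

For the first bound, reveal the sample in increasing order. Given the values up to $V_{[j+1]}$, the variable $T=(RV)_j$ has hazard rate $r(y)=h(V_{[j+1]}+y/j)$. Since $\mathbb ET=\mathbb E[1/r(T)]$, its divergence from the exponential law of rate $\ell\ge a$ is
$$
\mathbb E\Big[\log\frac{r(T)}\ell-1+\frac\ell{r(T)}\Big]\le a^{-2}\,\mathbb E(r(T)-\ell)^2.
$$
Here $r(T)=h(V_{[j]})$. Take $\ell=\lambda_j^{(1)}$, and apply the chain rule for divergence and (5). ∎

Define $\lambda^{(l+1)}=(\lambda^{(l)})^+$, using the ranks of $V^{(l)}$, and put $v_l=v(\lambda^{(l)})$. All rates stay in $[a,b]$. Let $P$ be the model in which $V^{(1)}\sim P_{\lambda^{(1)}}$. By Lemma 1, under $P$ the conditional law of $V^{(l)}$ given the ranks of $V^{(1)},\dots,V^{(l-1)}$ is $P_{\lambda^{(l)}}$.

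To describe one step of this chain, let $\lambda\in[a,b]^k$ and $\xi\sim P_\lambda$. Define
$$
g_w(t)=\frac{\sum_iw_ie^{-\lambda_it}}{\sum_ie^{-\lambda_it}},\qquad \zeta_j^w=g_w(\xi_{[j]}).
$$

**Lemma 3.** *Let $0<\theta<a/b$ and $0<\nu\le1$. For deterministic $w$,*
$$
\frac1k\,\mathbb E\|w^+-\zeta^w\|^2\le\frac{6b}{a-\theta b}\,k^{-\theta}v(w). \tag{7}
$$
*If $\omega=a-\nu(\bar\lambda-a)>0$, then*
$$
\frac1k\sum_i\mathbb E(g_w(\xi_i)-\bar w)^2\le2b\,\omega^{-2\nu-1}\,v(\lambda)^\nu v(w). \tag{8}
$$
*Moreover, $g_\lambda(0)=\bar\lambda$ and*
$$
e^{-(b-a)t}v(\lambda)\le-g_\lambda'(t)\le e^{(b-a)t}v(\lambda). \tag{9}
$$

*Proof.* For fixed $t$, put $p_i=e^{-\lambda_it}$, $J_i=\mathbf 1\{\xi_i>t\}$ and $\tilde w_i=w_i-g_w(t)$. Let $N=\sum_iJ_i$ and $M=\sum_i\tilde w_iJ_i$. Conditioning on each $\xi_i$ in turn gives, with $0/0=0$,
$$
\mathbb E\|w^+-\zeta^w\|^2=\int_0^\infty\mathbb E\Big[\frac{M^2}{N^2}\sum_i\lambda_iJ_i\Big]dt\le b\int_0^\infty\mathbb E\frac{M^2}N\,dt.
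$$
Since $g_w(t)$ is the $p$-weighted mean of $w$, we have $\mathbb EM=0$ and
$$
\mathbb EM^2\le B:=\sum_i\tilde w_i^2p_i\le k\,v(w)e^{-at}.
$$
By Cauchy–Schwarz, $M^2/N\le\sum_i\tilde w_i^2J_i$, so $\mathbb E(M^2/N)\le B$.

For a second bound, split according to whether $N\ge k\bar p/2$. That event contributes at most $2B/(k\bar p)$. Its complement contributes at most $4B/(k\bar p)$, because
$$
\mathbb P(N<k\bar p/2\mid J_i=1)\le\mathbb P(N<k\bar p/2)\le4/(k\bar p).
$$
Therefore
$$
\mathbb E\frac{M^2}N\le B\min\Big(1,\frac6{k\bar p}\Big)\le6k^{1-\theta}v(w)e^{-(a-\theta b)t}.
$$
Integration gives (7).

The left side of (8) is at most $b\int(g_w-\bar w)^2\bar p\,dt$. By Cauchy–Schwarz, this is at most $b\,v(w)\int v(p)/\bar p\,dt$. We have
$$
v(p)\le t^2e^{-2at}v(\lambda),\qquad \bar p\ge e^{-\bar\lambda t},\qquad v(p)\le e^{-at}\bar p.
$$
A weighted geometric mean of the two resulting bounds gives $v(p)/\bar p\le v(\lambda)^\nu t^{2\nu}e^{-\omega t}$. This proves (8).

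Finally, $-g_\lambda'(t)$ is the variance of $\lambda$ under the weights $p_i/(k\bar p)$. These weights are within a factor $e^{(b-a)t}$ of $1/k$, which proves (9). ∎

Combining (7) and (8), we get
$$
\mathbb Ev(w^+)\le C\{v(\lambda)^\nu+k^{-\theta}\}\,v(w), \tag{10}
$$
where $C$ is twice the larger of the constants in (7) and (8).

### 6.2 Proof of Theorem 1

**Lemma 4.** *Let $\xi$ have conditional law $P_\lambda$ given a random vector $\lambda$. Put $\vartheta_j=\lambda_j/\bar\lambda-1$, and suppose that $\max_j|\vartheta_j|\le\epsilon_k\to0$. Suppose also that there are deterministic vectors $z$ with*
$$
\bar z=0,\qquad \|z\|\to c\in[0,\infty],\qquad \|\vartheta-z\|=o_P(1+\|z\|).
$$
*Then $\Delta(\xi)\to2\Phi(c/2)-1$.*

*Proof.* First let $c<\infty$, so that $\max_j|z_j|\to0$. The divergence between $P_\lambda$ and $P_{\bar\lambda(1+z)}$ is $O(\|\vartheta-z\|^2)$. We may therefore assume that $\vartheta=z$.

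Under unit rates, write $\xi=TD$, where the sum $T$ is independent of $D$. The likelihood ratio of $P_{1+z}$ is
$$
L=e^{-\langle z,\xi\rangle}\prod_j(1+z_j).
$$
By Lindeberg's theorem, $\log L$ converges in law to $\mathcal N(-c^2/2,c^2)$. The limit of $L$ has mean one. Hence $L$ is uniformly integrable, and $\frac12\mathbb E|L-1|\to2\Phi(c/2)-1$.

Since $T/k\to1$ in probability, $L$ differs by $o_P(1)$ from a function of $D$. Truncating this function and using uniform integrability gives $\mathbb E|L-\mathbb E(L\mid D)|\to0$. So $P_{1+z}$ is within $o(1)$ of the law of $T\tilde D$, where $\tilde D$ is independent of $T$ and has density $\mathbb E(L\mid D)$ relative to $D$. Dividing $T$ by the independent factor $\bar\lambda$ preserves this product form. Consequently,
$$
\Delta(\xi)=d_{TV}(\tilde D,D)+o(1)\to2\Phi(c/2)-1.
$$

Now let $c=\infty$, and put $e=z/\|z\|$. The variable $k\langle e,D\rangle$ has mean zero and variance $k/(k+1)$. Given $\lambda$, the variable $\bar\lambda\langle e,\xi\rangle$ has bounded variance and mean
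$$
-\sum_j\frac{e_j\vartheta_j}{1+\vartheta_j}=-\|z\|(1+o_P(1)).
$$
Also $\bar\lambda\bar\xi\to1$ in probability. The statistic $\langle e,\xi\rangle/\bar\xi$ therefore separates the two laws. ∎

*Proof of Theorem 1.* Rescale so that $\tau=1$. Then $a=\inf h_k$ and $b=\sup h_k$ tend to one. By (6) and Pinsker's inequality, we may work under $P$. Write $\sigma=\sigma_k$, and pass to a subsequence along which $\sqrt k\,\sigma^{2^m}\to c\in[0,\infty]$. By (4), it suffices to apply Lemma 4 to $\lambda^{(m+1)}$.

*Case $m=0$.* The vector $\lambda^{(1)}$ is deterministic, and $kv_1=k\sigma^2+o(1)$ by (6). Take $z=\vartheta$.

*Case $m\ge1$, $c=0$.* Let $\tilde\sigma=\max(\sigma,k^{-3/2^{m+2}})$, so that $\tilde\sigma^{2^l}\ge k^{-3/4}$ for $l\le m$. Apply (10) with $w=\lambda$, $\nu=1$ and $\theta=3/4$. By induction, $v_l=O_P(\tilde\sigma^{2^l})$ for $l\le m+1$. Thus $kv_{m+1}\to0$ in probability, and we take $z=0$.

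*Case $m\ge1$, $c>0$.* We claim that, uniformly over $\lambda\in[a,b]^k$ with $v=v(\lambda)\ge k^{-2/3}$,
$$
\frac1k\sum_j\Big(\lambda_j^+-\bar\lambda+v\log\frac kj\Big)^2=o_P(v^2). \tag{11}
$$
This follows from three approximations.

1. By (7) with $\theta=3/4$, replacing $\lambda_j^+$ by $g_\lambda(\xi_{[j]})$ costs $O_P(k^{-3/4}v)=o_P(v^2)$ in mean square.
2. By (9), $|g_\lambda(t)-\bar\lambda+vt|\le vt(e^{(b-a)t}-1)$. At $t=\xi_i$, the right side has second moment $o(v^2)$, uniformly in $i$.
3. Writing $\xi_i=E_i/\lambda_i$, we have $E_{[j]}/b\le\xi_{[j]}\le E_{[j]}/a$ and $\mathbb E(E_{[j]}-\log(k/j))^2\le3/j$. Hence $k^{-1}\sum_j(\xi_{[j]}-\log(k/j))^2=o_P(1)$.

The empirical variance of $(\log(k/j))_j$ tends to one, so (11) gives $v(\lambda^+)=v^2(1+o_P(1))$. Now $v_1\sim\sigma^2$, and $\sigma^{2^l}\gg k^{-2/3}$ for $l\le m$. By induction, $v_m=\sigma^{2^m}(1+o_P(1))$.

A last application of (11) verifies the hypothesis of Lemma 4, with $z$ the centred version of $(-\sigma^{2^m}\log(k/j))_j$. This vector satisfies $\|z\|\to c$. ∎

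### 6.3 Proof of Theorem 2

In this subsection $a<b$ are fixed, $\theta=a/(2b)$ and $q=\lfloor k/4\rfloor$.

**Lemma 5.** *There are $c,C>0$, depending only on $a$ and $b$, with the following property. If $\lambda\in[a,b]^k$ and $v=v(\lambda)\ge k^{-\theta/4}$, then with probability at least $1-Ck^{-\theta/2}$,*
$$
\overline{\lambda^+}\le\bar\lambda-cv,\qquad v(\lambda^+)\ge cv^2,\qquad \sum_{j\le q}\frac1{\lambda_j^+}-\sum_{j>k-q}\frac1{\lambda_j^+}\ge ckv. \tag{12}
$$
*Suppose also that $\bar\lambda\le\lambda_*$, where $\nu(\lambda_*-a)<a$ and $0<\nu\le1$. Then, with the same probability bound and some $C_*=C_*(a,b,\nu,\lambda_*)$,*
$$
v(\lambda^+)\le C_*v^{1+\nu}. \tag{13}
$$

*Proof.* Write $\zeta=\zeta^\lambda$. By (7) and Markov's inequality, outside an event of probability $O(k^{-\theta/2})$,
$$
k^{-1}\|\lambda^+-\zeta\|^2\le k^{-\theta/2}v\le k^{-\theta/4}v^2.
$$
It therefore suffices to prove (12) and (13) with $\zeta$ in place of $\lambda^+$.

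By Lemma 1, we may write $\xi_{[i]}=\sum_{j\ge i}E_j/(j\lambda_j^+)$. Since $\log4<2$ and $\log3>1$, Chebyshev's inequality shows that, with probability $1-O(1/k)$,
$$
\xi_{[q]}\le2/a,\qquad \xi_{[q]}-\xi_{[k-q+1]}\ge1/b.
$$
By (9), we then have
$$
a\le\zeta_1\le\dots\le\zeta_k\le\bar\lambda,\qquad \zeta_{k-q+1}-\zeta_q\ge b^{-1}e^{-2b/a}v.
$$
These inequalities give all three parts of (12).

Finally, $v(\zeta)\le k^{-1}\sum_i(g_\lambda(\xi_i)-\bar\lambda)^2$, which is an average of bounded independent variables. It exceeds its mean by more than $k^{-1/4}$ with probability $O(k^{-1/2})$. Since $k^{-1/4}\le v^2$, (8) gives (13). ∎

For parts (i) and (ii), take $b=\sup h$. By (6), $\mathrm{KL}(Q\|P)$ is bounded in $k$. The entropy inequality
$$
Q(B)\le\frac{\mathrm{KL}(Q\|P)+\log2}{\log(1/P(B))}
$$
shows that events of high probability under $P$ also have high probability under the true law $Q$. By a union bound, we may assume that the conclusions of Lemma 5 hold at every step $l\le\log k$ at which their hypotheses hold.

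*Proof of (i).* By (6), $v_1\to\operatorname{Var}h(V_1)>0$. By (12), $cv_l\ge(cv_1)^{2^{l-1}}$ as long as the preceding variances are at least $k^{-\theta/4}$. Hence $v_m\ge k^{-\theta/4}$ for $m=\lfloor\log_2\log k\rfloor-C$, if $C$ is large enough.

Consider the statistic
$$
T(x)=\Big(\sum_{j\le q}x_j-\sum_{j>k-q}x_j\Big)\Big/\sum_jx_j.
$$
Use the last part of (12), and apply Chebyshev's inequality under $P$ given $\lambda^{(m+1)}$. This gives $T(V^{(m+1)})>k^{-1/4}$ with high probability. On the other hand, $T(SD)=O_P(k^{-1/2})$. By (4), $d_k(m)\to1$. ∎

*Proof of (ii).* We show that the successive ranks and the sum locate the original sample so precisely that its density is almost constant on the remaining set.

*Step 1: the variance of the rates becomes small.* Put $\nu=\kappa-1$. The hypothesis reads $\nu(1/\mu-a)<a$. Choose $\lambda_*>1/\mu$ with $\nu(\lambda_*-a)<a$. Then choose $\epsilon>0$ such that
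$$
C_*\epsilon^\nu\le\tfrac12,\qquad \mu-\epsilon/a^3>1/\lambda_*.
$$
By (12), the mean rate drops by at least $c\epsilon$ whenever $v_l>\epsilon$. So $v_l\le\epsilon$ for some $l\le l_0$, where $l_0$ does not depend on $k$.

For each fixed $l$, Chebyshev's inequality under $P$ gives $k^{-1}\sum_j1/\lambda_j^{(l)}-S/k\to0$ in probability. The same holds under $Q$, where $S/k\to\mu$. Moreover, every $\lambda\in[a,b]^k$ satisfies
$$
\frac1k\sum_j\frac1{\lambda_j}\le\frac1{\bar\lambda}+\frac{v(\lambda)}{a^3}.
$$
With high probability, the mean rate is therefore at most $\lambda_*$ at the first step with $v_l\le\epsilon$.

From that step on, and while $v_l\ge k^{-\theta/4}$, the mean rate keeps decreasing. Then (13) gives
$$
C_*^{1/\nu}v_{l+1}\le(C_*^{1/\nu}v_l)^\kappa.
$$
Thus $v_l<k^{-\theta/4}$ for some $l\le\log_\kappa\log k+O(1)$.

*Step 2: all linear forms become almost constant.* Let $w^{i,1}$ be the $i$th unit vector, and define $w^{i,l+1}=(w^{i,l})^+$ using the ranks of $V^{(l)}$. These vectors lie in $[0,1]^k$, so $\Sigma_l=\sum_iv(w^{i,l})\le k$.

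Apply (10) with the exponent $\theta$ in place of $\nu$, which is admissible for every $\bar\lambda\le b$. Suppose that $v_l<k^{-\theta/4}$. By Markov's inequality, the next step multiplies both $v_l$ and $\Sigma_l$ by at most $k^{-\theta^2/8}$, except with conditional $P$-probability $O(k^{-\theta^2/8})$. After a bounded number of further steps, $\Sigma_l\le k^{-10}$ with high probability.

Averaging cannot increase the range of a vector. So for $m=\lfloor\log_\kappa\log k\rfloor+C$ with $C$ large, we have with high probability
$$
\max_{i,j,j'}|w_j^{i,m}-w_{j'}^{i,m}|\le2k^{-9/2},\qquad S\le2\mu k. \tag{14}
$$

*Step 3: the conditional law is almost uniform.* Under the true law, condition on $S$ and on the ranks of $V^{(0)},\dots,V^{(m-1)}$. These determine whether (14) holds. They confine $V$ to a simplex, which $R^m$ maps linearly and bijectively onto $\{y\ge0:\sum_jy_j=S\}$.

Throughout this simplex, (3) gives $V_i^{(1)}=\langle w^{i,m},V^{(m)}\rangle$. Under (14), each $V_i^{(1)}$ therefore varies by at most $4\mu k^{-7/2}$. Since $V_{[j]}=\sum_{i\ge j}V_i^{(1)}/i$, each coordinate of $V$ varies by at most $k^{-3}$ for large $k$.

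The density $f=he^{-\Psi}$ of $V_1$ satisfies
$$
|\log f(x)-\log f(y)|\le a^{-1}\|h'\|_{L^2}|x-y|^{1/2}+b|x-y|.
$$
Hence $\sum_i\log f(V_i)$ varies by $O(k^{-1/2})$ on the simplex. The conditional law of $V^{(m)}/S$ is thus within $O(k^{-1/2})$ of the uniform law. It follows that $d_k(m)\le\Delta(V^{(m)})\to0$. ∎

*Proof of (iii).* Here $b=1$. The vector $V$ itself has conditional law $P_{\lambda^{(0)}}$, where the rates are iid and equal to $a$ with probability $\varepsilon$, and to $1$ otherwise. We start the chain from $\lambda^{(0)}$, so that Lemma 1 applies exactly.

Choose $0<\eta<a$ so that
$$
1-a-2\eta\ge\tfrac12,\qquad 1<\kappa_0:=\frac{1-\eta}{1-a}<\kappa_1:=\frac{1-\eta}{1-a-2\eta}<\kappa.
$$
Put $\epsilon_l=\eta/(16(l+1)^2)$. Starting from $t_0=a$, $u_0=1-\eta/2$ and $K_0=1$, define
$$
t_{l+1}=t_l+4\epsilon_l,\qquad u_{l+1}=u_l-4\epsilon_l,\qquad K_{l+1}=4\epsilon_l^{-4}.
$$
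Then $t_l\le a+\eta$ and $u_l\ge1-\eta$ for all $l$.

Let $\pi_l(s)$ be the fraction of coordinates of $\lambda^{(l)}$ that are at most $s$, and put $I_l=-\log\pi_l(t_l)$. We prove by induction that, with high probability, for all $l\le m=\lfloor\log_\kappa\log k\rfloor$,
$$
\pi_l(u_l)\le K_l\pi_l(t_l),\qquad \tfrac12I_0\kappa_0^l\le I_l\le2I_0\kappa_1^l. \tag{15}
$$
This holds at $l=0$. Since $I_0\to\log(1/\varepsilon)$ in probability, we can make $I_0$ as large as we need. In particular, (15) implies
$$
I_l\ge2\epsilon_l^{-1}\log(2K_l/\epsilon_l), \tag{16}
$$
because the right side grows only polynomially in $l$. It also implies that $I_l=o(\log k)$ uniformly in $l\le m$.

Assume (15) up to step $l$, and drop the index $l$. Split $M(x)=k^{-1}\sum_ie^{-\lambda_ix}$ as $M_1+M_2+M_3$, according to whether $\lambda_i\le t+\epsilon$, $t+\epsilon<\lambda_i\le u$, or $\lambda_i>u$. The derivative of $\log(M_3/M_1)$ lies in $[-(1-a),-1/2]$. Also,
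$$
\frac{M_3(0)}{M_1(0)}\ge\frac{e^I}{2K},\qquad M_1(x)\ge e^{-I-tx},\qquad M_3(x)\le e^{-ux}.
$$
Let $x_1<x_2$ be the points where $M_3/M_1$ equals $1/\epsilon$ and $\epsilon$. The preceding bounds give
$$
x_1\ge\frac{I-\log(2K/\epsilon)}{1-a}\ge\frac I2,\qquad x_2\le\frac{I+\log(1/\epsilon)}{u-t},\qquad x_2-x_1\le4\log\frac1\epsilon.
$$
For $x\ge x_1$, (15) and (16) give $M_2/M_1\le Ke^{-\epsilon x}\le\epsilon$. Consequently,
$$
g_\lambda(x_1)\ge u-2\epsilon,\qquad g_\lambda(x_2)\le t+3\epsilon, \tag{17}
$$
and
$$
M(x_2)\ge\epsilon e^{-\kappa_1I},\qquad M(x_1)\le2\Big(\frac{2K}\epsilon e^{-I}\Big)^{\kappa_0},\qquad M(x_1)\le\epsilon^{-4}M(x_2). \tag{18}
$$

By (7) and the inequalities of Markov and Chebyshev, the following hold with conditional probability $1-O(k^{-\theta/2})$:

- The fraction of indices $j$ with $|\lambda_j^+-g_\lambda(\xi_{[j]})|>\epsilon$ is at most $k^{-\theta/2}\epsilon^{-2}$.
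- The fractions of the $\xi_i$ that exceed $x_1$ and $x_2$ are within $k^{-1/4}$ of $M(x_1)$ and $M(x_2)$.

These errors are $o(M(x_2))$, since $M(x_2)=k^{-o(1)}$ by (18). As $g_\lambda$ is decreasing, (17) yields
$$
\tfrac12M(x_2)\le\pi_{l+1}(t_{l+1})\le\pi_{l+1}(u_{l+1})\le2M(x_1).
$$
Together with (18), this proves the first part of (15) at step $l+1$. It also gives, with $C=C(a,\eta)$,
$$
\kappa_0I_l-C\log(l+2)\le I_{l+1}\le\kappa_1I_l+C\log(l+2).
$$
The series $\sum_l\kappa_0^{-l}\log(l+2)$ converges. Iterating these inequalities from step zero therefore proves the second part of (15), once $I_0$ is large enough. A union bound over $l\le m$ completes the induction.

At step $m$, a fraction $e^{-I_m}$ of the rates are at most $t_m$, and at least half of them exceed $u_m\ge t_m+1/2$. Thus $v_m\ge e^{-I_m}/8=k^{-o(1)}$. Lemma 5 and the statistic $T$ of part (i) now give $d_k(m)\to1$. ∎

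### 6.4 Proofs of the corollaries

*Proof of Corollary 1.* Since $W$ contains the threshold, $d_n^*(m)$ is the expectation of the corresponding distance given $Z_{n,n-k}$. We have $\bar H(Z_{n,n-k})\,n/k\to1$ in probability. It therefore suffices to condition on deterministic thresholds $u=u_n$ with $t:=1/\bar H(u)\sim n/k$.

Put $r=r_F+r_G$. In random order, the log-excesses are iid with hazard rate $h(x)=r(ue^x)$. By (1), $h\to\tau$ uniformly, and
$$
\int_0^\infty(h')^2=\int_u^\infty x\,r'(x)^2dx\to0.
$$
An exceedance has the law of $U(te^E)$. By (2), its value of $1/h$ has the law of $1/\tau+A(te^E)$. Since $\rho<0$, the ratio $A(ts)/A(t)$ converges to $s^\rho$ uniformly on $[1,\infty)$. The quantity $\sigma_k$ of Theorem 1 thus satisfies
$$
\sigma_k^2\sim\tau^2A(t)^2\operatorname{Var}(e^{\rho E})=\frac{\tau^2A(t)^2\rho^2}{(1-\rho)^2(1-2\rho)}\sim s_n^2.
$$
Theorem 1 gives the result when there is no censoring.

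With censoring, put $\psi(x)=(r_F/r)(ue^x)$. Given the sorted log-excesses, the indicators are independent Bernoulli variables with parameters $\psi(V_{[j]})$. Replace them by independent Bernoulli variables with parameters $\psi_j=\mathbb E\psi(V_{[j]})$, independent of $V$. By (5) and (1), the divergence between the two joint laws is at most
$$
\sum_j\frac{\operatorname{Var}\psi(V_{[j]})}{\psi_j(1-\psi_j)}\le C\int_0^\infty(\psi')^2\to0,
$$
where we used that $\psi\to\alpha/\tau\in(0,1)$ uniformly. The indicators therefore change the distance by $o(1)$, and Theorem 1 applies again. ∎

*Proof of Corollary 2.* In (a), the triangle inequality shows that the distance differs from $d_n^*(0)$ by at most $d_n^*(1)$. The latter tends to zero by Corollary 1.

In (b), the bound on the power follows from $d_n^*(m)\to0$. Given the threshold, a log-excess has bounded variance and mean
$$
\frac1\alpha+\mathbb EA(te^E)=\frac1\alpha+\frac{A(t)}{1-\rho}(1+o(1)).
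$$
Hence $\sqrt k\,|\alpha S/k-1|\to\infty$ in probability. The likelihood interval and the highest density interval of $\mathrm{Gamma}(k,S)$ are both contained in $(k/S)[1-C/\sqrt k,\,1+C/\sqrt k]$, for a constant $C$ that depends on the level. Their coverage probabilities therefore tend to zero. ∎
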